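# THE LANDING PROBLEM WITH MANY AIRCRAFT OF FIVE TYPES IS PSPACE-COMPLETE

Claude

*Autonomous unpublished manuscript*

## Abstract

Many aircraft of a few types must land on one runway, and any two landings must be separated by a time that depends on the two types. If the separations obey the triangle inequality, this is the many-visits traveling salesman problem, which is polynomial for every fixed number of types. We show that without the triangle inequality, and with all numbers written in binary, deciding whether a deadline can be met is PSPACE-complete for five types. The problem is also PSPACE-complete for ten types when the triangle inequality holds up to a factor $1+\varepsilon$, for any fixed $\varepsilon>0$, and for seven types when the separations are symmetric and may be zero. Determining exactly the long-run capacity of the runway is PSPACE-hard for six types. For two types the deadline problem is polynomial.

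**Keywords:** Many-visits traveling salesman problem, aircraft landing, high-multiplicity scheduling, channel assignment, PSPACE-completeness, threshold recurrence, piecewise translation.

## 1. Introduction

An instance of the *landing problem* consists of an $n\times n$ matrix of positive integers $d_{ij}$, multiplicities $k_1,\ldots,k_n>0$, and a deadline $T$, all in binary. There are $k_i$ aircraft of type $i$. A *schedule* gives each aircraft an integer landing time in $[0,T]$. Whenever two aircraft, of types $i$ and $j$, land at times $s$ and $t$, we require

$$t-s\ge d_{ij}\quad\text{or}\quad s-t\ge d_{ji}.$$

The question is whether a schedule exists. Real landing times would change nothing, since they can be rounded down.

Cosmadakis and Papadimitriou [CP], following Psaraftis [Ps], motivate the *many-visits TSP* by this application. Their model imposes separations between *consecutive* landings only. A schedule is then a walk through $n$ cities, and they optimize it in time exponential in $n$ but logarithmic in the $k_i$'s. The dependence on $n$ was later reduced to a single exponential [BKMV, KLNSW].

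If $d_{il}\le d_{ij}+d_{jl}$ for all $i,j,l$, the separations between consecutive landings imply all the others, and these algorithms solve the landing problem. (An extra city at distance 0 from the others closes the walk.) However, runway separations need not obey the triangle inequality, for example when departures are included, and the standard formulation constrains all pairs [BKSA, BC]. Do few types still make the problem easy? Our main result is that they do not.

**Theorem 1:** The landing problem is PSPACE-complete for $n=5$.

Such an instance is a list of 31 integers. The algorithm of [CP] describes an exponentially long schedule by a small matrix of edge counts. By Theorem 1, unless NP = PSPACE, five types admit *no* system of short, efficiently checkable descriptions.

Hardness persists arbitrarily close to the case covered by [CP].

**Theorem 2:** For every fixed $\varepsilon>0$, the landing problem is PSPACE-complete for $n=10$, even if $d_{il}\le(1+\varepsilon)(d_{ij}+d_{jl})$ for all $i,j,l$, and $\max d_{ij}\le(3+\varepsilon)\min d_{ij}$.

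For $\varepsilon<1$, an aircraft in these instances can be delayed only by its three immediate predecessors.

With a symmetric matrix, and with zeros allowed off the diagonal, the problem is known as *channel assignment with demands*: transmitter $i$ needs $k_i$ frequencies.

**Theorem 3:** With symmetric separations, which may be zero off the diagonal, the problem is PSPACE-complete for $n=7$.

Next, let $\mathrm{OPT}(k)$ be the smallest feasible deadline, and let $\lambda=\lim_{r\to\infty}\mathrm{OPT}(rk)/r$. The limit exists by subadditivity, and it measures the capacity of the runway for the traffic mix $k$. Under the triangle inequality, $\lambda$ is the value of a transportation problem.

**Theorem 4:** Deciding whether $\lambda$ is at most a given integer is PSPACE-hard for $n=6$.

In the other direction we have:

**Theorem 5:** The landing problem can be solved in polynomial time for $n=2$.

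Whether a fixed number of types yields a polynomial algorithm, or even membership in NP, is a basic question of high-multiplicity scheduling [HS, BCGK]. Goemans and Rothvoss [GR] gave a positive answer for bin packing. Koutecký and Zink [KZ] proved NP-hardness for six job types on related machines, with the machine speeds as part of the input. For symmetric separations, Fiala et al. [FGKKK] gave an algorithm that is logarithmic in $\sum k_i$ and doubly exponential in $n\cdot\max d_{ij}$. Mairesse and Vuillon [MV] determined the asymptotically optimal schedules in a related model with two types. Pinwheel scheduling was recently proved PSPACE-complete, with an unbounded number of jobs [FKM]. We know of no earlier hardness result for the landing problem with fixed $n$.

Our reduction has three steps:

1. Compile a polynomial-space computation into the iteration of one affine map modulo $M$, modified by one threshold test.
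2. Carry out this iteration by a walk on a discrete torus that uses only three different moves.
3. Represent the moves by three types of aircraft. Two more types, forced to land periodically, supply the two coordinates of the torus.

A landing instance must say in advance how often each move is made. We therefore design step 1 so that these exponentially large counts can be computed without running the computation.

Several ingredients have precedents. Simulating a threshold network by a single threshold unit with memory goes back to work on neuronal recurrences [CTT]. Hardness is known for iterated piecewise linear maps with many pieces [Ep], and for registers with a choice of affine updates [JK], even boundedly many [SA]. Draghici, Haase and Ryzhikov [DHR] proved PSPACE-hardness for a fixed counter system with binary input. Double-rail logic, sets with distinct triple sums, and filler jobs that create time windows are standard devices. We prove everything we need from this list.

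Section 2 contains step 1, and Section 3 contains steps 2 and 3. Theorems 2 to 5 are proved in Section 4.

## 2. A Hard Sequence of Integers

Fix a PSPACE-complete language. In this section we prove the following.

**Proposition 1:** From an input word one can compute in polynomial time integers $b,M,c,\Theta,u_0,N,U,J$, with $b,N>0$ and

$$4\mid b,\qquad b(b+1)\mid M,\qquad (b+1)\mid c,\qquad 0<\Theta<M/4,$$

that have the following properties. For $t\ge0$ define

$$a_t=\begin{cases}1&\text{if }u_t\ge\Theta\\0&\text{otherwise,}\end{cases}\qquad z_t=u_t+ca_t,\qquad u_{t+1}=(-bz_t)\bmod M.$$

(a) For all $t$ we have $0<u_t,z_t<M/4$ and $u_t\ne\Theta$. Also $a_0=0$.

(b) If the word is accepted, then $u_N=u_0$, $\sum_{t<N}u_t=U$, and $\sum_{t<N}a_t=J$.

(c) If the word is rejected, then $u_{t+1}\ne u_1$ for all $t>0$. In particular, $u_t\neq u_0$ for all $t>0$.

### 2.1 A Network

A *network* is a digraph without loops or parallel arcs, whose nodes are on or off. A node is on at time $\tau+1$ iff at least three of its in-neighbors are on at time $\tau$.

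**Lemma 1:** One can construct in polynomial time a network, its state at time 0, and positive integers $\nu,\tau^*$, such that exactly $\nu$ nodes are on at every time, and:

(i) If the word is accepted, the sequence of states has period $\tau^*$.

(ii) If the word is rejected, the sequence is eventually constant, and the final state differs from the state at time 2.

**Proof:** Take a deterministic polynomial-space machine for the language. Its configurations are strings of $m\ge2$ bits, it halts within $2^m-1$ steps, and we let halting configurations be their own successors.

Attach an $m$-bit counter, and let $\gamma$ be the initial configuration with counter 0. Define a map $F$ as follows. If the counter is below $2^m-1$, make one step and increase the counter. Otherwise, return to $\gamma$ if the configuration is accepting, and do nothing if it is not. For an accepted word, $F^{2^m}(\gamma)=\gamma$. For a rejected word, the iterates reach a fixed point different from $F(\gamma)$.

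Compute $F$ by a circuit of polynomial size with layers $0,\ldots,h$, where $h\ge2$. Each gate copies or negates one gate of the previous layer, or is the AND or OR of two distinct such gates. Identify the output layer $h$ with the input layer 0. At time 0, give each of the layers $0,\ldots,h-1$ its values on input $\gamma$, and then update all gates simultaneously at each step. By induction, at time $\tau$ layer $\ell$ holds its values on input $F^{\lceil(\tau-\ell)/h\rceil}(\gamma)$. This gives (i), with $\tau^*=h2^m$, and (ii).

Now represent each gate by two nodes, one for its value and one for the complement. By De Morgan's laws, each node is a copy, an AND, or an OR of other nodes. Add four nodes that are always on, each having the other three as in-neighbors. An AND node receives arcs from its two inputs and one constant node. An OR node or a copy node receives arcs from its inputs and two constant nodes. This is the required network, and $\nu$ is the number of gates plus 4. ∎

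### 2.2 A Single Recurrence

Number the nodes $1,\ldots,q$, and put

$$R=3q^2+1,\qquad p_i=i+Ri^2+R^2i^3,\qquad Q=3p_q+1.$$

A sum $p_i+p_j+p_l$ is smaller than $Q$. Written in base $R$, it reveals the first three power sums of $i,j,l$. Hence its residue modulo $Q$ determines the multiset $\{i,j,l\}$. The same holds for sums of two terms, as we see by adding $p_1$.

We write the whole history of the network in one sequence of bits $a_t$, $t\ge-2Q$. Let $a_{(\tau-2)Q+p_i}=1$ if node $i$ is on at time $\tau$, and let all other bits be 0. Define

$$S=\{Q+p_i-p_j:\ j\to i\text{ is an arc}\},\qquad \sigma_t=\sum_{s\in S}a_{t-s}\quad(t\ge0).$$

Distinct arcs give distinct elements of $S$, and $S\subseteq[1,2Q]$.

**Lemma 2:** For all $t\ge0$, $a_t=1$ iff $\sigma_t\ge3$.

**Proof:** If the arc $j\to i$ contributes to $\sigma_t$, then $t\equiv p_l+p_i-p_j\pmod Q$ for some node $l$. We distinguish two cases.

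1. $t=(\tau-2)Q+p_f$ for some node $f$. Then $\{f,j\}=\{l,i\}$, and $j\ne i$ gives $i=f$. The bit read by an arc $j\to f$ is the state of $j$ at time $\tau-1$. Thus $\sigma_t$ counts the in-neighbors of $f$ that are on at time $\tau-1$, as required.

2. $t$ is congruent to no $p_f$, so that $a_t=0$. Then $j\ne l$, and also $j\neq i$. If an arc $j'\to i'$ also contributes, with node $l'$, then $\{l,i,j'\}=\{l',i',j\}$ as multisets. Hence $j'=j$ and $i'\in\{l,i\}$. At most two arcs contribute, so $\sigma_t\le2$. ∎

### 2.3 Packing the Recurrence into an Integer

We now prove Proposition 1. Put

$$D=2Q,\quad b=4|S|+12,\quad \beta=-b,\quad \kappa=b^{D+1},\quad M=(b+1)\kappa,$$

$$c=(b+1)\sum_{s\in S}\beta^{D-s},\qquad \Theta=\kappa+\tfrac52(b+1)b^D.$$

For $0\le j\le D$, let $\pi_{t,j}=\sum_{s\in S,\,s>j}a_{t+j-s}$. This is the part of $\sigma_{t+j}$ that is known before time $t$. Thus $\pi_{t,0}=\sigma_t$ and $\pi_{t,D}=0$. Define

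$$u_t=\kappa+(b+1)\sum_{j=0}^{D}\pi_{t,j}\,\beta^{D-j},\qquad z_t=u_t+ca_t .$$

We show that these numbers, and the bits of Subsection 2.2, are those of the Proposition.

For $j\ge1$, adding $a_t$ to $\pi_{t,j}$ when $j\in S$, and nothing otherwise, gives $\pi_{t+1,j-1}$. Therefore

$$z_t=\kappa+(b+1)\Big(\sigma_t\beta^D+\sum_{j=1}^{D}\pi_{t+1,j-1}\,\beta^{D-j}\Big).$$

Multiply by $\beta$. Since $\beta\kappa=\kappa-M$ and $(b+1)\beta^{D+1}=-M$, we obtain $-bz_t\equiv u_{t+1}\pmod M$.

All the $\pi$'s lie between 0 and $|S|$, and $D$ is even. So both $u_t$ and $z_t$ have the form

$$\kappa+(b+1)b^D(\sigma_t+\eta),\qquad |\eta|\le |S|/(b-1)<1/4.$$

They are therefore positive and smaller than $(b+1)b^D(|S|+3)=M/4$. The same bounds hold for $\Theta$. By Lemma 2, $u_t>\Theta$ when $a_t=1$, and $u_t<\Theta$ when $a_t=0$. Also $a_0=0$, because no $p_i$ is divisible by $Q$. This proves the recurrence and (a).

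If the word is accepted, the bits have period $N=Q\tau^*$, and any $N$ consecutive bits contain $J=\nu\tau^*$ ones. Hence $u_N=u_0$, and the sum of the $u_t$ over a period is

$$U=N\kappa+(b+1)J\sum_{j=0}^{D}\big|\{s\in S:s>j\}\big|\,\beta^{D-j}.$$

We define $N,J,U$ by these formulas for every word. This proves (b).

Suppose that $u_{t+1}=u_1$ with $t>0$. Then $a_1,a_2,\ldots$ has period $t$, and hence period $tQ$. So the states of the network are periodic from time 2 on. For a rejected word this contradicts Lemma 1(ii), which proves (c).

Finally, $b$ and $D$ are polynomially bounded, and $u_0$ depends only on the states at times 0 and 1. All the numbers can thus be computed in polynomial time. ∎

## 3. Five Types of Aircraft

### 3.1 Preliminaries

It is convenient to allow *free pairs*, that is, pairs of types $i\ne j$ with $d_{ij}=d_{ji}=0$. With or without free pairs, the problem is in PSPACE. We guess the landings in order of time, remembering for each type its latest landing time and the number of aircraft left, and apply Savitch's theorem.

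Free pairs can be removed without adding types.

**Lemma 3:** Suppose that the only zeros of $d$ belong to free pairs. Let $d'_{ij}=2nd_{ij}+j-i$ if $d_{ij}>0$, and $d'_{ij}=1$ otherwise. Then $d'$ is positive, and deadline $T$ is feasible for $d$ iff deadline $2nT+n$ is feasible for $d'$.

**Proof:** Given a schedule for $d$, move each landing of type $i$ from $t$ to $2nt+i$. Different types then land at different times, and the other separations hold by the definition of $d'$.

Conversely, move each landing of type $i$ from $t'$ to $\lfloor(t'-i+n)/2n\rfloor$, which lies in $[0,T]$. If two landings were at least $2nd_{ij}+j-i$ apart, their numerators differ by at least $2nd_{ij}$. So the new times differ by at least $d_{ij}$. ∎

The reductions below compute multiplicities that are correct when the word is accepted. If these turn out not to be positive integers, or fail a congruence that holds for accepted words, the word must be rejected. We then output a fixed negative instance.

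### 3.2 A Walk on a Torus

Take the numbers of Proposition 1, and let $K=c-M/4$. Then $b+1$ divides $K$, and $bK\equiv bc\pmod M$. The solutions of

$$(b+1)g\equiv K\pmod M$$

are spaced $M/(b+1)\le M/4$ apart, so we can choose one with $M/4\le g\le M/2$. Let $\theta$ be the even number among $g+\Theta$ and $g+\Theta+1$, and put $x_t=u_t+g$. By Proposition 1(a), $g<x_t<M$, and $x_t\ge\theta$ iff $a_t=1$.

Let $M'=5M+1$, which is odd and prime to $M$. Let $\mu$ be an integer in $[M,2M)$, to be fixed in Subsection 3.3. Table 1 defines three moves on the torus $\mathbb Z_M\times\mathbb Z_{M'}$. Move $e$ may be made at a point $(x,y)$ of its rectangle $I_e\times I'_e$, and it adds the vector $v_e$.

| Move | $I_e$ | $I'_e$ | $v_e$ |
|---|---|---|---|
| $A$ | all of $\mathbb Z_M$ | $[-M,-1]$ | $(b,\,1)$ |
| $B$ | $[1,\theta-1]$ | $[0,2\mu-1]$ | $(-1,\,1)$ |
| $C$ | $[\theta,M]$ | $[0,M-1]$ | $(K,\,-M)$ |

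*Table 1*

The rectangles are disjoint, so there is only one walk from each point. Define

$$k_B=U+Ng+JK,\qquad k_C=N+J,\qquad k_A=Mk_C-k_B.$$

**Lemma 4:** If the word is accepted, the walk from $(x_0,0)$ is back at $(x_0,0)$ after making each move $e$ exactly $k_e$ times. This closed walk begins with $B$ and ends with $A$. If the word is rejected, the walk never returns to $(x_0,0)$.

**Proof:** We follow the walk from a point $(x,0)$, $0<x<M$, to its next point with $y=0$.

1. If $x\ge\theta$, the walk makes move $C$ once and move $A$ exactly $M$ times. It arrives at $(x+K,0)$.

2. If $x<\theta$, the walk makes move $B$ exactly $x$ times and reaches $(0,x)$. Since $0\equiv M$, move $C$ takes it to $(K,x-M)$. After $M-x$ moves $A$ it arrives at $(K-bx,0)$.

Start at $(x_t,0)$, and put $\hat x_t=x_t+a_tK$. If $a_t=0$, then $\hat x_t=x_t<\theta$. If $a_t=1$, case 1 takes us to $\hat x_t=z_t+g-M/4$, which lies strictly between 0 and $g$. In both events case 2 applies to $\hat x_t$, and leads to

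$$K-b\hat x_t\equiv(b+1)g-b(u_t+g)-bca_t\equiv g-bz_t\equiv x_{t+1}\pmod M.$$

On the way from $(x_t,0)$ to $(x_{t+1},0)$, move $B$ is made $\hat x_t$ times, move $C$ is made $1+a_t$ times, and move $A$ is made $M(1+a_t)-\hat x_t$ times. For an accepted word, we sum over $t<N$ and use Proposition 1(b). The first move is $B$ because $a_0=0$.

The points of the walk with $y=0$ have first coordinate either some $x_t$, or some $\hat x_t<g$. Since $x_0>g$, a return to $(x_0,0)$ means that $u_t=u_0$ for some $t>0$. For a rejected word, Proposition 1(c) excludes this. ∎

By the convention of Subsection 3.1, we may assume that the $k_e$ are positive and that $\sum_e k_ev_e=0$ on the torus.

### 3.3 The Reduction

We identify an integer $s$ with the point $(s\bmod M,\ s\bmod M')$. Put $\Pi=MM'$. By the Chinese remainder theorem, this matches the residues modulo $\Pi$ with the points of the torus.

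Each move $e$ will have a *length* $w_e$ that represents $v_e$, and an *offset* $o_e$. A move made at $s$ occupies the interval from $s$ to $s+w_e$, and is represented by a landing of type $e$ at time $s+o_e$.

The offsets serve to center the rectangles. Each of the five proper arcs in Table 1 has a complement of odd size. Write this size as $2\delta_e-1$ for $I_e$, and as $2\delta'_e-1$ for $I'_e$. We require

$$I_e+o_e=[\delta_e,M-\delta_e]\pmod M\qquad(e=B,C),$$

$$I'_e+o_e=[\delta'_e,M'-\delta'_e]\pmod{M'}\qquad(e=A,B,C),$$

$$o_A\equiv b-x_0-\delta'_A\pmod M.$$

These conditions determine each offset modulo $\Pi$. We also put $\delta_A=0$.

We have $\delta'_B=5M/2+1-\mu$. We now fix $\mu$ so that $\delta'_B\equiv x_0+\delta_B-1\pmod M$. Since $o_B\equiv\delta_B-1\pmod M$ and $o_B\equiv\delta'_B\pmod{M'}$, the integer

$$s_0=\delta'_B-o_B$$

represents the starting point $(x_0,0)$.

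Choose representatives with $o_A,o_C\in[0,\Pi)$, $o_B\in[2\Pi,3\Pi)$, $w_B,w_C\in[3\Pi,4\Pi)$, and $w_A\in[6\Pi,7\Pi)$. The only facts we use about their sizes are

$$0\le o_e<w_e,\qquad o_B\ge o_e+\Pi\ \ (e\ne B),\qquad w_A-o_A\ge w_e-o_e+\Pi\ \ (e\ne A).\tag{1}$$

Let $W=\sum_e k_ew_e$, which is a multiple of $\Pi$. The deadline is

$$T=s_0+W-w_A+o_A+\delta'_A.$$

It is positive by (1). Modulo $M$, it is $x_0-b+o_A+\delta'_A\equiv0$. Modulo $M'$, it is $-1+o_A+\delta'_A\equiv0$, because $-1$ is the upper end of $I'_A$. So $\Pi$ divides $T$.

The five types are $A,B,C$, with multiplicities $k_A,k_B,k_C$, and two *clocks* $Z,Z'$, with multiplicities $T/M+1$ and $T/M'+1$. For $e,f\in\{A,B,C\}$ the separations are

$$d_{ef}=w_e-o_e+o_f,\qquad d_{eZ}=d_{Ze}=\delta_e,\qquad d_{eZ'}=d_{Z'e}=\delta'_e,$$

$$d_{ZZ}=M,\qquad d_{Z'Z'}=M',\qquad d_{ZZ'}=d_{Z'Z}=0.$$

**Lemma 5:** This instance has a schedule iff the word is accepted.

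**Proof:** In any schedule, the multiplicities force $Z$ to land at all multiples of $M$ in $[0,T]$, and $Z'$ at all multiples of $M'$. Consequently, a landing of type $e$ at time $s+o_e\in[0,T]$ is compatible with the clocks iff $s$ lies in the rectangle of $e$.

Suppose that a schedule exists. List its landings of types $A,B,C$ in order of time. Let their types be $e_1,\ldots,e_r$, and write their times as $s_j+o_{e_j}$. The separations $d_{ef}$ say that

$$s_{j+1}\ge s_j+w_{e_j}.\tag{2}$$

We claim that $s_1\ge s_0$. If $e_1=B$, this holds because the landing comes at least $\delta'_B$ after the clock $Z'$ at time 0. Otherwise, (1) gives $s_1\ge-o_{e_1}\ge\Pi-o_B>s_0$.

Similarly, $s_r+w_{e_r}\le s_0+W$. If $e_r=A$, this holds because the landing comes at least $\delta'_A$ before the clock $Z'$ at time $T$. Otherwise, (1) gives

$$s_r+w_{e_r}\le T+w_{e_r}-o_{e_r}\le T+w_A-o_A-\Pi<s_0+W.$$

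But the lengths add up to $W$. Hence $s_1=s_0$, and equality holds throughout (2). The points $s_1,\ldots,s_r,s_0+W$ therefore form a walk on the torus from $(x_0,0)$ back to itself. By Lemma 4, the word is accepted.

Conversely, suppose that the word is accepted. Take the closed walk of Lemma 4, and define the $s_j$ by $s_1=s_0$ and equality in (2). The landing times increase from $\delta'_B$ to $T-\delta'_A$. They are compatible with the clocks. They are also compatible with each other, since $s_l\ge s_j+w_{e_j}$ for all $l>j$. ∎

All numbers in the instance are computable in polynomial time. Theorem 1 now follows from Lemmas 3 and 5. ∎

## 4. Other Versions of the Problem

### 4.1 Nearly Metric Separations

**Proof of Theorem 2:** We carry out the iteration of Proposition 1 in the plane $\mathbb Z^2$, with the four moves of Table 2.

| Move | range of $x$ | range of $y$ | vector |
|---|---|---|---|
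| 1 | $[1,M]$ | $[0,M]$ | $(-1,1)$ |
| 2 | $[-bM,0]$ | $[1,M]$ | $(-b,-1)$ |
| 3 | $[-bM,\Theta-M-1]$ | $\{0\}$ | $(M,0)$ |
| 4 | $[\Theta-M,-1]$ | $\{0\}$ | $(M+c,0)$ |

*Table 2*

The rectangles are disjoint. From $(z_t,0)$, the walk makes move 1 exactly $z_t$ times, then move 2 exactly $z_t$ times, and reaches $(-bz_t,0)$. Move 3 brings it to $(u_{t+1}-M,0)$. One more move takes it to $(z_{t+1},0)$: this is move 3 if $a_{t+1}=0$, and move 4 otherwise. The points $(z_t,0)$ are the only points of the walk on the positive $x$-axis.

So for a rejected word, the walk never returns to $(z_0,0)$. For an accepted word, it returns with the move counts

$$k_1=k_2=U+cJ,\qquad k_4=J,\qquad k_3=\big((b+1)k_1-(M+c)J\big)/M,$$

where $k_3$ is determined by the fact that the vectors add up to zero.

Each type other than the clock $Z$ will have a *window* $[\ell,r]$ and a *step* $v$.

- For $e=1,\ldots,4$, type $X_e$ has multiplicity $k_e$. Its window and step are the $x$-range and the $x$-increment of move $e$.
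- Types $X_{\rm first}$ and $X_{\rm last}$ have multiplicity 1, window $\{z_0\}$, and step 0.
- Types $Y_+,Y_-,Y_0$ have multiplicities $k_1$, $k_2$, $k_3+k_4+2$, windows $[0,M]$, $[1,M]$, $\{0\}$, and steps $1,-1,0$.

The *partner* of $X_1$ is $Y_+$, that of $X_2$ is $Y_-$, and that of every other $X$-type is $Y_0$. There are $E=k_1+k_2+k_3+k_4+2$ aircraft of $X$-types, and as many of $Y$-types. The clock has multiplicity $E+1$.

All window ends and steps have absolute value at most $H=bM$. We may assume that $\varepsilon\le1/2$. Let $L=\lceil20H/\varepsilon\rceil$ and $T=3LE$. Table 3 gives the separations, with the row type landing first.

| | $Z$ | $X'$ | $Y'$ |
|---|---|---|---|
| $Z$ | $3L$ | $L+\ell_{X'}$ | $2L+\ell_{Y'}$ |
| $X$ | $2L-r_X$ | $3L+v_X$ | $L-2H$ |
| $Y$ | $L-r_Y$ | $2L-2H$ | $3L+v_Y$ |

*Table 3*

There are two exceptions. We put $d_{XY'}=L+3H$ if $Y'$ is not the partner of $X$. We put $d_{XX'}=3L+3H$ if $X=X_{\rm last}$ or $X'=X_{\rm first}$.

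Each entry is within $3H$ of $L$ times the length of the shortest nonempty path between the two classes in the cycle $Z\to X\to Y\to Z$. These path lengths obey the triangle inequality. Hence $d_{il}\le d_{ij}+d_{jl}+9H$, and all entries lie in $[L-2H,3L+3H]$. Both conditions of the Theorem follow from the choice of $L$.

Consider a schedule. The clocks land at the multiples of $3L$, and divide $[0,T]$ into $E$ periods. In period $j$, an $X$-aircraft can land only at a time $3Lj+L+x$ with $x$ in its window. A $Y$-aircraft can land only at a time $3Lj+2L+y$ with $y$ in its window. Each period has room for at most one of each, so it contains exactly one of each. Call their coordinates $(\xi_j,\zeta_j)$.

By the two exceptions, the two aircraft of a period are partners, $X_{\rm first}$ is in the first period, and $X_{\rm last}$ is in the last. So the first and last points are both $(z_0,0)$. By the diagonal entries, each coordinate increases from one period to the next by *at least* the step of the earlier aircraft. The steps add up to zero in each coordinate, so each increase equals its step. The points thus form a closed walk from $(z_0,0)$, and the word is accepted.

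Conversely, the closed walk of an accepted word, with $X_{\rm first}$ and $X_{\rm last}$ added, defines landing times by the same formulas. Table 3 is satisfied for aircraft at most three places apart in the landing order. All other pairs are at least $4L-2H$ apart in time, which exceeds every entry. ∎

### 4.2 Symmetric Separations

**Proof of Theorem 3:** In Subsection 3.3, only the separations $d_{ef}$ between moves are asymmetric. We replace them with the help of two *spacer* types $V,V'$.

Let $r=k_A+k_B+k_C$, and let $L$ be a multiple of $\Pi$ larger than $T+7\Pi$. Each spacer has multiplicity $r-1$ and forms a free pair with each clock. For moves $e,f$, define the symmetric separations

$$d_{ef}=d_{VV}=d_{V'V'}=3L,\qquad d_{eV}=L+w_e-o_e,\qquad d_{VV'}=L,\qquad d_{V'e}=L+o_e.$$

The deadline becomes $T^*=T+3L(r-1)$, and the clocks get multiplicities $T^*/M+1$ and $T^*/M'+1$. Their separations are unchanged.

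Divide the $3r-2$ aircraft other than clocks into three classes: moves, $V$, and $V'$. In a schedule, the $3r-3$ gaps between them are each at least $L$. So two successive gaps add up to at most $2L+T<3L$, and any three successive aircraft belong to three different classes. The sequence of classes therefore has period 3. By the multiplicities, it begins and ends with a move.

Reversing time if necessary, we may assume that the pattern is move, $V$, $V'$, move, and so on. Successive moves $e,f$ are then at least $3L+w_e-o_e+o_f$ apart. Deleting the spacers gives a schedule for the instance of Subsection 3.3 with lengths $w_e+3L$. These lengths have the right residues and satisfy (1), and the corresponding deadline is $T^*$. By Lemma 5, the word is accepted.

Conversely, take the schedule that Lemma 5 constructs for these lengths. The spacers fit exactly between successive moves. Two aircraft of different classes that are not neighbors are at least $2L$ apart, and two of the same class are at least $3L$ apart. So all separations hold. ∎

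### 4.3 The Capacity of the Runway

**Proof of Theorem 4:** Lemma 3 multiplies $\lambda$ by $2n$, so we may use free pairs.

Add to the instance of Subsection 3.3 a fourth move $B^*$, which has the length of $B$ but may be made only at $(x_0,0)$. To enforce this, choose its offset in $[0,\Pi)$ so that $s_0+o_{B^*}\equiv1\pmod\Pi$, and put

$$d_{ZB^*}=d_{Z'B^*}=1,\qquad d_{B^*Z}=M-1,\qquad d_{B^*Z'}=M'-1.$$

The formula for $d_{ef}$ now applies to all four moves. The traffic mix has one $B^*$, and $k_A$, $k_B-1$, $k_C$, $W/M$, $W/M'$ aircraft of types $A,B,C,Z,Z'$. We show that $\lambda\le W$ iff the word is accepted. Below, the constants in $O(\cdot)$ may depend on the instance, but not on $r$.

For an accepted word, replace the first move of the closed walk by $B^*$, and repeat the walk $r$ times. With periodic clocks, this gives $\mathrm{OPT}(rk)\le rW+O(1)$.

For a rejected word, take a schedule for $rk$ with deadline $rW+\Delta$, where $\Delta\ge0$. It contains three chains of landings: those of $Z$, those of $Z'$, and the moves. Call a gap between neighbors in a chain *loose* if it exceeds their required separation. Call a time *bad* if it lies in a loose gap, endpoints included, or outside the span of some chain.

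Along each chain, the required separations add up to at least $rW-O(1)$. A loose gap exceeds its requirement by at least 1, and the requirement is $O(1)$. So there are only $O(\Delta+1)$ bad integer times.

Suppose that the interval between two successive landings of $B^*$ contains no bad time. Then both clocks are exactly periodic throughout it, and (2) holds there with equality. Measure the first coordinate from a landing of $Z$ in this periodic stretch, and the second from a landing of $Z'$. As in Lemma 5, the moves then form a walk from $(x_0,0)$ to itself. This contradicts Lemma 4.

Hence each of the $r-1$ such intervals contains a bad time, and $r=O(\Delta+1)$. It follows that $\lambda>W$. ∎

### 4.4 Two Types

We use two known results. Integer programming in fixed dimension is polynomial [Le]. Also, given a rational polytope $P$ and a rational polyhedron $P'$ in fixed dimension, one can decide in polynomial time whether $P'$ contains a sum of integer points of $P$, with repetitions allowed [GR].

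**Proof of Theorem 5:** It suffices to consider schedules in which each aircraft lands as early as the landing order permits. Call an aircraft of type $j$ *pushed* if its immediate predecessor has the other type $i$ and lands exactly $d_{ij}$ earlier. Apart from the first aircraft, one that is not pushed lands exactly $d_{jj}$ after the previous aircraft of its own type.

Cut the schedule into *blocks* after each pushed aircraft. If that aircraft has type $j$, we say that the next block starts in *state* $j$. Measured from the cut, the latest landings of the two types are then at times $s_j=0$ and $s_i=-d_{ij}$, whatever happened before.

The first block consists of equally spaced aircraft of one type, followed by a pushed aircraft. Every other block continues the two progressions $s_1+m_1d_{11}$ and $s_2+m_2d_{22}$, up to some $m_1=r_1\ge0$ and $m_2=r_2\ge0$. Unless it is the last block, it then ends with a pushed aircraft.

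Call a pair $(m_1,m_2)\ge0$ a *conflict* if

$$-d_{21}<(s_2+m_2d_{22})-(s_1+m_1d_{11})<d_{12}.$$

The middle expression is increasing in $m_2$ and decreasing in $m_1$. So the componentwise minimum of two conflicts is a conflict. If there are conflicts, there is therefore a least one, $(m_1^*,m_2^*)$, which we find by integer programming. The two progressions are compatible iff $r_1<m_1^*$ or $r_2<m_2^*$.

If the block ends with a pushed aircraft of type $j'$, and $i'$ is the other type, its duration is $s_{i'}+r_{i'}d_{i'i'}+d_{i'j'}$. This must be at least $s_{j'}+(r_{j'}+1)d_{j'j'}$. For the last block, we allow any duration that is at least both $s_1+r_1d_{11}$ and $s_2+r_2d_{22}$.

Any blocks satisfying these conditions can be concatenated when their states match. Indeed, the new aircraft land after the cut and respect the latest earlier landing of each type. Hence they respect all earlier landings.

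Describe a block by its duration and its numbers of aircraft of the two types, bounded by $T,k_1,k_2$. The possible blocks are then the integer points of a constant number of polytopes $P_l\subseteq\mathbb R^3$. Each $P_l$ corresponds to an arc in a digraph on the four nodes *start*, 1, 2, *end*.

As in [CP], a multiset of arcs can be ordered into a walk from *start* to *end* iff it is connected and satisfies the degree equations. We enforce connectivity by trying each of the constantly many sets of polytopes that might be used. Let $P$ be the convex hull of the sets $P_l\times\{\mathbf e_l\}$, where the $\mathbf e_l$ are unit vectors. Its integer points are exactly the labeled blocks. The multiplicities, the deadline, the degree equations, and the chosen set of polytopes are linear conditions on the sum of these points. They define $P'$, and the result of [GR] completes the proof. ∎

## 5. Discussion

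The method of [CP] works because the past of a walk affects its future only through the current city. Without the triangle inequality, the past also acts through the times since the latest landings. Our reductions show that two such numbers can hold the memory of a computer.

The hard instances necessarily use both large multiplicities and large separations. For fixed $n$ and unary multiplicities, dynamic programming is polynomial, since every earliest landing time is a combination of the $d_{ij}$'s with coefficients at most $\sum k_i$. For fixed $n$ and unary separations, the schedules are the runs of an automaton of polynomial size, with one letter for each type and one for a unit of time. Prescribed letter counts, even in binary, can then be tested in polynomial time [KT]. Our theorems also concern exact solutions only, and do not exclude good approximations.

We have not determined the complexity for three or four types. Nor have we settled the case in which $n$ is fixed and an aircraft can be delayed only by its *two* immediate predecessors. With one predecessor the problem is polynomial by [CP], and with three it is PSPACE-complete by Theorem 2.
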